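# Hub Selection beyond Sparsity: Sample Sizes for False Discovery Rate Control in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples $n$ are needed to select the nodes of degree at least $k$ in a $d$-dimensional Gaussian graphical model while controlling the false discovery rate (FDR). The existing FDR guarantee requires a sparse graph and $n\gg k^2$. Our error guarantees hold in finite samples and assume no sparsity.

First, we control the error over all precision matrices with spectrum in a known interval $[1/r_0,r_0]$. We consider hubs of degree of order $k$ and constant total strength, whose marginal covariances are spread over a sufficiently large multiple of $k$ nodes. For $1\ll k\le cd$, the minimax sample size is of order $k\log\{1+(d\log d/k^2)^{1/4}\}$. Once $k^2\ge d\log d$, this is of order $\sqrt k\,(d\log d)^{1/4}$, so such hubs can be selected from polynomially fewer samples than they have neighbors.

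Second, we control the error over all positive definite precision matrices. No single-node test then has nontrivial power when $n\ll k$. For a well-conditioned graph of $h$ disjoint stars, each with at least $3k$ and at most $O(k)$ leaves and edge weights of order $k^{-1/2}$, exhaustive search succeeds with $n\asymp k\log d$. A polynomial-time procedure with FDR control succeeds when $n\gg\min\{k^2,d/h\}\log d$. When half of the nodes are isolated, a low-degree polynomial lower bound matches this up to logarithms. The corresponding threshold for familywise error control is $\min\{k^2,d\}$.

## 1 Introduction

A Gaussian graphical model describes the conditional dependence among the coordinates of $X\sim N_d(0,\Sigma)$. Two nodes $j\ne l$ are adjacent when the entry $\Theta_{jl}$ of $\Theta=\Sigma^{-1}$ is nonzero. In gene regulation and brain connectivity, the objects of interest are often the hubs of this graph rather than its individual edges.

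Zhang and Lu [1] formulated the search for hubs as the multiple testing problem
$$H_{0j}:\ \deg(j)<k\qquad\text{versus}\qquad H_{1j}:\ \deg(j)\ge k,\qquad j\in[d],$$
based on $n$ independent observations. Let $\mathcal H_0$ be the set of true nulls. For a selected set $\hat S$, write
$$\mathrm{FDP}=\frac{|\hat S\cap\mathcal H_0|}{\max\{|\hat S|,1\}},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}],\qquad \mathrm{FWER}=\mathbb P(\hat S\cap \mathcal H_0\neq\emptyset).$$

Their StarTrek filter declares a hub after finding $k$ significant edges at it. Its asymptotic FDR guarantee assumes a bounded spectrum, a maximum degree $s$, and conditions on the connectivity of the graph. With $h$ strong hubs, it needs $n\gg s^2(d/h)^2\log^8d$. Since $s\ge k$, it covers only hubs with far fewer than $\sqrt n$ neighbors.

A restriction of this type is unavoidable for root-$n$ inference on single edges [3], but a statement about a degree need not identify any edge. This leads to our question: how many samples does hub selection itself require? The answer depends on the class over which the error must be controlled.

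**Bounded spectrum.** Let $\mathcal U(r_0)$ be the set of all precision matrices with eigenvalues in $[1/r_0,r_0]$, where $r_0>1$ is known. Put
$$\omega^2=\log\Big\{1+\Big(\frac{d\log d}{k^2}\Big)^{1/4}\Big\}.\tag{1.1}$$
Consider hubs of degree of order $k$ and total strength at least $\rho$, whose marginal covariances are spread over a large constant multiple of $k$ nodes. For $1\ll k\le cd$ and $\rho$ below a constant, the minimax sample size is of order $k\omega^2/\rho^2$ (Theorem 4.2).

In particular, such hubs with degree proportional to $d$ and constant strength can be selected from about $d^{3/4}$ samples. The rest of the graph may be dense and unknown, and each edge of the hub may be polynomially weaker than the noise level $n^{-1/2}$.

**No assumptions.** Now require error control for every positive definite $\Theta$. One can still select all the hubs that satisfy the signal condition of [1] with a large enough constant, provided the true $\Theta$ is well conditioned (Theorem 5.1). However, the regime $n\ll k$ disappears for single-node tests (Theorem 5.2), and computation becomes an obstacle.

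The table summarizes the results for a well-conditioned graph of $h$ disjoint stars. Each star has between $3k$ and $O(k)$ leaves, the edge weights are of order $k^{-1/2}$, and at least $d/2$ nodes are isolated. Logarithmic factors are omitted.

| Requirement | Sample size | Matching lower bound |
|---|---|---|
| FWER control, unlimited time | $k$ | for all procedures |
| FWER control, polynomial time | $\min\{k^2,d\}$ | for low-degree polynomials |
| FDR control, polynomial time | $\min\{k^2,d/h\}$ | for low-degree polynomials |

If the stars cover a constant fraction of the nodes, then $d/h\asymp k$. In the low-degree framework, familywise control therefore has a statistical-computational gap that FDR control does not have. The reason is that one hidden sparse linear relation can fake a hub and is hard to find. Faking a constant fraction of the hubs takes many such relations, and together they are easy to detect.

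In summary, we make three contributions. We find the minimax sample size for selecting spread hubs under a bounded spectrum. We give hub selection procedures that are valid in finite samples for every Gaussian graphical model. We also show how the error criterion changes the low-degree computational threshold.

### 1.1 Related work

Inference on graph invariants was developed in [2] and extended to FDR control in [1]. Both works build on debiased edge statistics. Detection of stars and other subgraphs from directly observed edges is studied in [21, 22].

Testing one degree amounts to testing the sparsity of one regression vector. The closest work is that of Carpentier and Verzelen [4, 5]. For an unknown well-conditioned design covariance, their tests require $k\lesssim n/\log d$. They also show that the minimax separation over unrestricted coefficient vectors is infinite when $k\ge n$.

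Theorem 4.1 works in the range $k\gg n$, by using the spectral bound and restricting power to spread alternatives. We borrow from [5] the device of conditioning on the response. Theorem 5.1 is an assumption-free counterpart of their restricted least squares test. Theorem 5.2 is a version of their impossibility result that holds at every alternative.

Ratios of norms were used to measure sparsity by Lopes [7]. Higher-order norms were used to test sparsity under independent non-Gaussian designs in [6], and signal strength is estimated from sublinearly many samples in [8]. We also use thresholded quadratic statistics [9], moment matching [10], and an unbiased Frobenius-norm statistic in the spirit of [16].

The $k$ versus $k^2$ gap caused by a single sparse negative spike is known [14, 11, 12, 13], and [12] applies it to learning graphical models. Our lower bound uses $h$ spikes and hides a variable inside each of them, an idea related to [15]. To our knowledge, the resulting threshold $d/h$ for hub selection and the procedure attaining it are new.

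### 1.2 Outline

Section 2 describes three filters, and Section 3 gives the deterministic bounds behind them. Section 4 treats the bounded spectrum class and Section 5 treats general Gaussian graphical models. All proofs are in the appendices.

### 1.3 Notations

We write $X_l$ both for the $l$th variable and for its column of observations. The neighborhood of $j$ is $N(j)$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the operator, Frobenius and entrywise maximum norms. For a vector $u$, put $D(u)=\|u\|_2^4/\|u\|_4^4$, with $D(0)=0$. This is the size of the support when the nonzero entries have equal magnitude.

The *marginal profile* of node $j$ and its *effective size* are
$$a_j=\Sigma_{-j,j}/\Sigma_{jj},\qquad D_j=D(a_j).$$
With $\Gamma_j=(\Theta_{-j,-j})^{-1}$, block inversion gives
$$X_{-j}\mid X_j\sim N(a_jX_j,\Gamma_j),\qquad a_j=-\Gamma_j\Theta_{-j,j}.\tag{1.2}$$
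If $\Theta\in\mathcal U(r_0)$, the eigenvalues of $\Gamma_j$ lie in $[1/r_0,r_0]$. We set $c_0=(r_0+1/r_0)/2$. Throughout, $d\ge3$, $n\geq4$ and $1\le k\le d$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $r_0$ and may change between occurrences.

## 2 Methodology

### 2.1 Moment filter

The first filter compares the second and fourth moments of a marginal profile. Put $x=d\log d/k^2$ and $\tau^2=4r_0^2(\log x)_+$, and let $g(z)=\operatorname{sign}(z)(|z|-\tau)_+$. When $k^2\ge d\log d$, the function $g$ is the identity.

**Algorithm 1.** Split the sample into four folds of size $m=\lfloor n/4\rfloor$. For each node $j$:

1. Discard $j$ if $\|X_j^{(i)}\|_2^2<m/(2r_0)$ in some fold $i$.
2. For $l\ne j$, compute $Z_l^{(i)}=\sqrt m\,\langle X_l^{(i)},X_j^{(i)}\rangle/\|X_j^{(i)}\|_2^2$.
3. For $p=2,4$, compute $T_p=\sum_{l\ne j}\prod_{i=1}^pg(Z_l^{(i)})$. Set $\hat v=(T_2/k)_+^{1/2}$ and $\hat u=(T_4/k)_+^{1/4}$.
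4. Select $j$ if $\hat v>c_0\hat u+C_*\omega$, where $C_*$ is the constant in Theorem 4.1.

The total cost is $O(nd^2)$ operations.

### 2.2 Stationarity filter

Rescale every column to have norm $\sqrt n$. Let $\hat R$ be the resulting Gram matrix divided by $n$, and put $\lambda=4\sqrt{\log d/n}$. For $S\not\ni j$, let $\hat\beta(S)$ and $r(S)$ be the least squares coefficients and residual of $X_j$ on $X_S$. Call $S$ *stationary for $j$* if $\max_{l\ne j}|\langle X_l,r(S)\rangle|\le n\lambda$.

Let $\phi(s)$ be a lower bound on the eigenvalues of all principal submatrices of $\hat R$ of size at most $s$.

**Algorithm 2.** Select $j$ if one finds a stationary set $S$ with $k\le|S|\le n/2$ and
$$\phi(|S|+k)\min_{l\in S}|\hat\beta_l(S)|>2\lambda .$$

The *exhaustive version* tries every $S$ and uses the best possible $\phi$.

The *polynomial-time version* uses the semidefinite bound of [18],
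$$\phi(s)=\sup_{Z=Z^\top}\{\lambda_{\min}(\hat R-Z)-s\|Z\|_{\max}\}.\tag{2.1}$$
It is valid because $|\delta^\top Z\delta|\le s\|Z\|_{\max}\|\delta\|_2^2$ for $s$-sparse $\delta$. This version tries one set, found by multi-stage Lasso [17]. Starting from $S_0=\emptyset$, it performs $\lceil\log_2d\rceil+1$ updates
$$\beta^t\in\arg\min_\beta\Big\{\frac{\|X_j-X_{-j}\beta\|_2^2}{2n}+2\lambda\|\beta_{S_t^c}\|_1\Big\},\qquad S_{t+1}=\{l:|\beta^t_l|>C_2\lambda\}.\tag{2.2}$$

### 2.3 Audit filter

The third filter tests no individual node. It proposes a list of hubs, then accepts or rejects the whole list using one goodness-of-fit statistic. For a graph $G$, define the score
$$s_j(G)=\sum_{l\text{ adjacent to }j}\frac1{\deg_G(l)}.$$
At the center of a star, the score equals the degree.

**Algorithm 3.** The inputs are the level $q\in(0,1)$ and tuning parameters $\kappa>0$ and $r_0$. Split the sample into three folds of size $m=\lfloor n/3\rfloor$, with sample covariances $\hat\Sigma_1,\hat\Sigma_2,\hat\Sigma_3$. Select nothing if $m<200/q$.

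1. From the first fold, compute any estimate $A\in\mathcal U(r_0)$ of $\Theta$.
2. Let $\hat G$ have the edges $jl$ with $|A_{jl}|\ge\kappa/2$. Put $\hat H=\{j:s_j(\hat G)\ge2k\}$.
3. With $M_i=A^{1/2}\hat\Sigma_iA^{1/2}$, compute $U=\operatorname{tr}\{(M_2-I)(M_3-I)\}$ and $\hat F=2U+32d/(qm)$.
4. Select $\hat H$ if $8r_0^4\hat F\le qk\kappa^2|\hat H|$, and select nothing otherwise.

For the power analysis, $A$ is a projected CLIME estimator [19]. For each $l$, minimize $\|u\|_1$ subject to $\|\hat\Sigma_1u-e_l\|_\infty\le C_3\lambda$, taking $u=0$ if this is infeasible. Project each solution onto the Euclidean ball of radius $r_0$. Then project the matrix with these columns onto the convex set $\mathcal U(r_0)$ in Frobenius norm. All steps take polynomial time. The constants $C_2$ and $C_3$ are taken large in terms of $r_0$ and affect only power.

## 3 Comparison bounds for neighborhoods

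Each filter rests on a deterministic inequality. The first says that a sparse row of $\Theta$ forces a concentrated marginal profile, however dense the other rows are. It is a form of the Kantorovich inequality.

**Lemma 3.1.** *If $\Theta\in\mathcal U(r_0)$, then $\|a_j\|_2\le c_0\|(a_j)_{N(j)}\|_2$. Consequently $\deg(j)\ge D_j/c_0^4$.*

In the other direction, spread edge weights typically produce a spread profile.

**Proposition 3.2.** *Let $\Theta\in\mathcal U(r_0)$ and $b=\Theta_{-j,j}\neq0$.*

*(i) If $j$ lies on no cycle, then $D_j\ge D(b)/r_0^8$.*

*(ii) Fix $\Gamma_j$ and the magnitudes of the entries of $b$. Then $D(\Gamma_jb)\ge D(b)/(81r_0^8)$ for all but a fraction $2\exp\{-\|b\|_4^2/(16\|b\|_\infty^2)\}$ of the sign patterns of $b$.*

When the edges at $j$ have comparable magnitudes, $D(b)\asymp\deg(j)$ and the exceptional fraction is exponentially small in $\sqrt{\deg(j)}$.

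Another example is a regulatory network $X_T=BX_R+\varepsilon$, with independent regulators $X_R$ and independent noise $\varepsilon$ of any covariance. The profile of a regulator is then its column of $B$, padded with zeros, however the target sets overlap.

The second bound compares two stationary sets.

**Lemma 3.3.** *Let $S$ and $S'$ be stationary for $j$, with $|S'|<|S|$. If $0<\phi\le\lambda_{\min}(\hat R_{S\cup S',S\cup S'})$, then $\phi\min_{l\in S}|\hat\beta_l(S)|\le\sqrt2\,\lambda$.*

The third bound compares the neighborhoods in a working model $A$ with the true ones. It places no condition on the spectrum of $\Theta$.

**Lemma 3.4.** *Let $\Theta$ and $A$ be positive definite. For $J\subseteq[d]$, put $T=J\cup\bigcup_{j\in J}N(j)$. Then*
$$\sum_{j\in J}\sum_{l\notin T}A_{lj}^2\le\|A\|^2\,\|A\Sigma-I\|_F^2 .$$

The right side does not grow with $|J|$. This is what turns one global measure of fit into a bound on the number of false discoveries.

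## 4 Discovering hub nodes under a bounded spectrum

**Theorem 4.1 (Error control and power).** *There are constants $C_*$ and $C$, depending only on $r_0$, such that the following holds for all $n,d,k$ and all $\Theta\in\mathcal U(r_0)$. Algorithm 1 satisfies $\mathrm{FDR}\le\mathrm{FWER}\le1/d$. With probability at least $1-2/d$, it selects every node $j$ that meets either of the following conditions:*

*(i) $k^2\ge d\log d$ and, for some $\epsilon\in(0,1]$,*
$$D_j\ge(1+\epsilon)c_0^4k,\qquad n\|a_j\|_2^2\ge C\epsilon^{-2}\sqrt k\,(d\log d)^{1/4};$$

*(ii) $D_j\ge256c_0^8k$ and $n\|a_j\|_2^2\ge C\deg(j)\,\omega^2$.*

There is no condition on the number of hubs, the maximum degree or the connectivity. By (1.2), the signal condition in (ii) says that the root mean square edge weight at $j$ is at least a constant times $\omega/\sqrt n$. If $k\ge d^{1/2+\eta}$ for a fixed $\eta>0$, then $\omega$ is polynomially small in $d$.

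To state optimality, call $j$ a *$(K,\rho)$-hub* if
$$D_j\ge Kk,\qquad k\le\deg(j)\le4Kk,\qquad\|a_j\|_2\ge\rho.$$
Let $n^*$ be the least sample size at which some procedure has two properties for every $\Theta\in\mathcal U(r_0)$. Its FDR is at most $q$, and it selects all $(K,\rho)$-hubs with probability at least $(1+q)/2$.

**Theorem 4.2 (Minimax sample size).** *Fix $r_0>1$, $q\in(0,1)$ and $K\ge256c_0^8$. There are positive constants $k_0,c,C$, depending only on these, such that whenever $k_0\le k\le cd$ and $0<\rho\le\min\{1,(\sqrt{r_0}-1)/3\}$,*
$$c\,\frac{k\omega^2}{\rho^2}\le n^*\le C\,\frac{k\omega^2}{\rho^2}.$$

For constant $\rho$, this gives $n^*\asymp k\log d$ when $k\le d^{1/2-\eta}$, and $n^*\asymp\sqrt k\,(d\log d)^{1/4}$ when $k^2\ge d\log d$. The lower bound uses graphs with a single hub.

Some margin between the degree and $k$ is needed when $n\ll k$. Deleting one edge of weight $O(k^{-1/2})$ from a well-conditioned star with $k$ leaves changes the law of the data by only $O(n/k)$ in Kullback–Leibler divergence.

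## 5 Discovering hub nodes in general Gaussian graphical models

We now require error control at every positive definite $\Theta$. Conditions on $\Theta$ enter only the statements about power. Following [1], define the set of strong hubs
$$\mathcal B=\Big\{j:\deg(j)\ge k,\ \min_{l\in N(j)}|\Theta_{jl}|\ge C_1\sqrt{\log d/n}\Big\}.$$

**Theorem 5.1 (FWER control).** *Both versions of Algorithm 2 satisfy $\mathrm{FWER}\le2/d^2$ for every positive definite $\Theta$.*

*Suppose also that $\Theta\in\mathcal U(r_0)$ and that $C_1$ is large enough in terms of $r_0$. With probability at least $1-C/d$, the exhaustive version selects all of $\mathcal B$, and the polynomial-time version selects every $j\in\mathcal B$ with $n\ge C_1\min\{\deg(j)^2\log d,\,d\}$.*

The next result shows that the spectral assumption of Section 4 cannot be dropped.

**Theorem 5.2 (No single-node test below $k$ samples).** *Let $n\le k-3$. Suppose a test of $H_{0j}$ has level $\alpha$ over all positive definite precision matrices. At every positive definite $\Theta$, its power is at most*
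$$\alpha+\frac12\sqrt{\frac n{k-2-n}} .$$

Theorem 5.1 leaves a gap between $k$ and $k^2$ for polynomial-time selection. The audit filter closes it when there are enough hubs.

**Theorem 5.3 (FDP/FDR control).** *For every positive definite $\Theta$ and all tuning parameters, Algorithm 3 satisfies $\mathbb P(\mathrm{FDP}>q/2)\le q/2$, and hence $\mathrm{FDR}\le q$.*

*Suppose also that $\Theta\in\mathcal U(r_0)$ has graph $G$ with edge set $\mathcal E$, and that every edge weight has magnitude at least $\kappa$. Let $H=\{j:s_j(G)\ge3k\}$ and $h=|H|\ge1$. If $q$ and $r_0$ are fixed, $d\to\infty$ and*
$$\frac{(d+|\mathcal E|)\log d}{n}=o(hk\kappa^2),\tag{5.1}$$
*then with probability tending to one the algorithm selects all but $o(h)$ nodes of $H$.*

For the star graphs of the introduction, $|\mathcal E|\le d$ and $k\kappa^2\asymp1$, so (5.1) reads $n\gg(d/h)\log d$. We use Algorithm 2 when $n\ge Ck^2\log d$ and Algorithm 3 otherwise. This gives the threshold $\min\{k^2,d/h\}$, up to a logarithm, without knowledge of $h$. The following bound matches it.

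**Theorem 5.4 (Low-degree lower bound).** *Let $k\ge3$, and let $\Theta$ be positive definite with at least $d/2$ isolated nodes. Let $P$ be the law of the data, and let $H$ be a set of $h\geq1$ non-isolated nodes with $hk\le d/2$. For a universal constant $C$ and an integer $L\ge1$, suppose that*
$$\epsilon=\frac{CL^4n}{\min\{k^2,d/h\}}\le1.$$
*Then there is a prior on positive definite precision matrices, under which every node of $H$ has degree less than $k$, whose mixture law $Q$ satisfies*
$$|\mathbb E_Qf-\mathbb E_Pf|\le\epsilon\sqrt{\operatorname{Var}_Pf}$$
*for every polynomial $f$ of degree at most $L$ in the data.*

**Remark 5.5.** Let $H$ be the set of all hubs of $\Theta$. Consider a procedure with $\mathrm{FDR}\le q$ everywhere, and put $\psi=|\hat S\cap H|/\max\{|\hat S|,1\}$. Then
$$\mathbb E_Q\psi\le q,\qquad \mathbb E_P\psi\ge P(\hat S\ne\emptyset)-q.$$
So a procedure that makes a discovery with probability at least $2q+c$ distinguishes $P$ from $Q$ with advantage $c$. Theorem 5.4 shows that polynomials of degree $L$ have vanishing advantage, in the sense displayed there, when $L^4n\ll\min\{k^2,d/h\}$.

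Under FWER control it suffices to fake one hub. Taking $|H|=1$ gives the threshold $\min\{k^2,d\}$, however many hubs $\Theta$ has. As usual [11], a bound for polynomials is evidence of hardness for general polynomial-time algorithms and not a proof of it.

## 6 Discussions

Hub selection does not inherit the condition $n\gg k^2$ from inference on edges. Under a spectral bound, spread hubs of large degree can be selected with $n\ll k$. Without that bound, $k^2$ reappears as a low-degree computational threshold, and FDR control avoids it when hubs are numerous.

Our results have several limits. The moment and audit filters need a constant-factor margin above $k$, and the moment filter needs a spread marginal profile. In the assumption-free setting with many hubs, we have not determined the information-theoretic threshold for FDR control. The proofs use Gaussianity throughout. We have not optimized constants or run simulations, and practical use of Algorithm 1 would require a sharper calibration of $C_*$.

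## Appendix A Proofs for FDR control

### A.1 Error control in Theorem 4.1

Let $t=\log d$ and $d'=d\min\{1,1/x\}$. We use three inequalities:
$$\tau\le C\omega,\qquad \sqrt{td'}/k=\min\{\sqrt x,1\}\le C\min\{\omega^2,\omega^4\},\qquad t\le C\sqrt k\,\omega^2.\tag{A.1}$$
The first two hold because $\omega^2\asymp x^{1/4}$ for $x\le1$ and $\omega^2\asymp1+\log x$ for $x>1$. For the third, there are three cases:

- If $x\le1$, then $\sqrt k\,\omega^2\asymp(dt)^{1/4}\ge ct$.
- If $x>1$ and $k\ge t^2$, then $\omega^2\ge\log2$.
- If $k<t^2$, then $x\ge d/t^3$, so $\omega^2\ge ct$.

Fix $j$ and put $\theta=\sqrt m\,a_j$ and $\theta^\circ_l=(|\theta_l|-\tau)_+$. Define
$$v=k^{-1/2}\|\theta\|_2,\qquad u=k^{-1/4}\|\theta^\circ\|_4,\qquad \bar u=k^{-1/4}\|\theta\|_4,\qquad w=k^{-1/4}\|\theta\|_6.$$

**Lemma A.1.** *Condition on the column $X_j$, and suppose that $j$ is not discarded. With probability at least $1-d^{-2}$,*
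$$\|\theta^\circ\|_2^2/k-C\omega(v+\omega)\le T_2/k\le v^2+C\omega(v+\omega),$$
$$u^4-C\omega(w+\omega)^3\le T_4/k\le\bar u^4+C\omega(w+\omega)^3 .$$

*Proof.* By (1.2), $Z^{(i)}=\theta+W^{(i)}$, where the $W^{(i)}$ are independent centered Gaussian vectors whose covariances have norm at most $2r_0^2$.

Let $\mu^{(i)}_l=\mathbb Eg(Z_l^{(i)})$. The function $z-g(z)$ is odd, nondecreasing, 1-Lipschitz and bounded by $\tau$, and so is its convolution with a centered Gaussian. Hence $\mu_l^{(i)}$ has the sign of $\theta_l$, and $\theta_l^\circ\le|\mu_l^{(i)}|\le|\theta_l|$. Independence of the folds gives
$$\|\theta^\circ\|_p^p\le\mathbb ET_p\le\|\theta\|_p^p .$$

For $s\in\{2,6\}$, we have $\mathbb E|g(W_l^{(i)})|^s\le Ce^{-\tau^2/(4r_0^2)}=Cd'/d$. The map $W\mapsto\|g(W)\|_s$ is 1-Lipschitz. Gaussian concentration therefore gives
$$\|g(W^{(i)})\|_s\le C(d'^{1/s}+\sqrt t)\tag{A.2}$$
for all $i$ and both values of $s$, outside an event of probability $d^{-2}/2$.

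Now telescope over the folds:
$$T_p-\mathbb ET_p=\sum_{i=1}^p\big\langle g(Z^{(i)})-\mu^{(i)},\gamma^{(i)}\big\rangle,\qquad \gamma_l^{(i)}=\prod_{i'<i}g(Z_l^{(i')})\prod_{i<i'\le p}\mu_l^{(i')}.$$
Given the earlier folds, the $i$th term is centered and $\|\gamma^{(i)}\|_2$-Lipschitz in $W^{(i)}$. Outside a further event of probability $d^{-2}/2$, each term is at most $C\sqrt t\,\|\gamma^{(i)}\|_2$ in absolute value.

Each factor of $\gamma_l^{(i)}$ is at most $|\theta_l|+|g(W_l^{(i')})|$ in absolute value. Hölder's inequality and (A.2) give
$$|T_p-\mathbb ET_p|\le C\sqrt t\,\big(\|\theta\|_{2p-2}^{p-1}+\sqrt{d'}+t^{(p-1)/2}\big).$$
Divide by $k$ and apply (A.1). ∎

Suppose now that $\deg(j)<k$. Lemma 3.1 gives $\|\theta\|_2\le c_0(k^{1/4}\|\theta^\circ\|_4+\tau\sqrt k)$, that is,
$$v\le c_0(u+\tau).$$
Since $|\theta_l|=\theta_l^\circ+\min\{|\theta_l|,\tau\}$, we also have
$$w\le u+k^{-1/4}(\tau^4kv^2)^{1/6}\le C(u+\omega).$$
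On the event of Lemma A.1, it follows that $\hat u^4\ge u^4-C\omega(u+\omega)^3$. Hence $u\le\hat u+C\omega$. On the same event $\hat v\le v+C\omega$.

Combining these bounds gives $\hat v\le c_0\hat u+C_*\omega$ for a suitable $C_*$, so $j$ is not selected. A union bound over $j$ gives $\mathrm{FWER}\le1/d$. ∎

### A.2 Error control in Theorem 5.1

Fix $j$ with $\deg(j)\le n/2$, and condition on the other columns. The residual $r(N(j))$ has norm at most $\sqrt n$. Its direction is uniform in a subspace of dimension at least $n/2$. By the spherical cap bound, for each $l\neq j$,
$$\mathbb P\big(|\langle X_l,r(N(j))\rangle|>n\lambda\big)\le2e^{-n\lambda^2/4}=2d^{-4}.$$
So with probability at least $1-2/d^2$, the set $N(j)$ is stationary for every such $j$.

If a null node $j$ is selected through a set $S$, then $|N(j)|<k\le|S|\le n/2$. On the above event, this contradicts Lemma 3.3 with $S'=N(j)$. ∎

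### A.3 Error control in Theorem 5.3

Condition on the first fold. Let $M=A^{1/2}\Sigma A^{1/2}$ and $F=\|M-I\|_F$. Since $A\Sigma-I=A^{1/2}(M-I)A^{-1/2}$, we have $\|A\|^2\|A\Sigma-I\|_F^2\le r_0^4F^2$.

Apply Lemma 3.4 to $J=\hat H\cap\mathcal H_0$, for which $|T|\le k|J|$. It shows that at most $4r_0^4F^2/\kappa^2$ edges of $\hat G$ join $J$ to $T^c$. Each such edge contributes at most one to $\sum_{j\in J}s_j(\hat G)$. Each node of $T$ also contributes at most one in total. Therefore $2k|J|\le k|J|+4r_0^4F^2/\kappa^2$, that is,
$$|J|\le\frac{4r_0^4F^2}{k\kappa^2}.$$
If $F^2\le\hat F$ and the list is accepted, then $|J|\le q|\hat H|/2$. It remains to show that $\mathbb P(F^2>\hat F)\le q/2$.

Put $E_i=M_i-M$. Then
$$U=F^2+\langle E_2+E_3,M-I\rangle+\langle E_2,E_3\rangle .$$
For a fixed symmetric matrix $Z$, we have $\operatorname{Var}\langle E_i,Z\rangle=2\operatorname{tr}(MZMZ)/m$. It follows that
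$$\mathbb E\langle E_2,E_3\rangle^2=\frac{2\{(\operatorname{tr}M^2)^2+\operatorname{tr}M^4\}}{m^2}.$$
Using $\|M\|\le1+F$ and $\operatorname{tr}M^2\le2d+2F^2$, we obtain
$$\mathbb EU=F^2,\qquad\sqrt{\operatorname{Var}U}\le\frac{2(F+F^2)}{\sqrt m}+\frac{4(d+F^2)}m.\tag{A.3}$$

Let $z^2=2/q$, so that $m\ge100z^2$. Note that $2zF/\sqrt m\le F^2/4+4z^2/m$. By Chebyshev's inequality, with probability at least $1-q/2$,
$$F^2-U\le z\sqrt{\operatorname{Var}U}\le\Big(\frac14+\frac15+\frac1{25}\Big)F^2+\frac{8z^2d}m .$$
This implies $F^2\le2U+32d/(qm)=\hat F$. ∎

## Appendix B Proofs of the comparison bounds

**Proof of Lemma 3.1.** Write $\Gamma=\Gamma_j$, $b=\Theta_{-j,j}$ and $a=a_j$. We may assume $b\ne0$. The inequality $(\Gamma-r_0^{-1}I)(r_0I-\Gamma)\succeq0$ gives
$$2c_0\,b^\top\Gamma b\ge\|\Gamma b\|_2^2+\|b\|_2^2\ge2\|a\|_2\|b\|_2 .$$
Since $b$ is supported on $N(j)$, we also have $b^\top\Gamma b\le\|b\|_2\|a_{N(j)}\|_2$. This proves the first claim. The second follows from $\|a_{N(j)}\|_2\le\deg(j)^{1/4}\|a\|_4$. ∎

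**Proof of Proposition 3.2.** In both parts $\|\Gamma b\|_2\ge\|b\|_2/r_0$, so it suffices to bound $\|\Gamma b\|_4$.

In (i), the matrix $\Gamma$ is block diagonal, and each block contains at most one neighbor of $j$. On the block containing the neighbor $l$, the vector $\Gamma b$ has Euclidean norm at most $r_0|b_l|$. Hence $\|\Gamma b\|_4\le r_0\|b\|_4$.

In (ii), let the signs be uniform and let $\circ$ denote the entrywise product. The row sums of the symmetric matrix $\Gamma\circ\Gamma$ are at most $r_0^2$, so
$$\mathbb E\|\Gamma b\|_4^4\le3\|(\Gamma\circ\Gamma)(b\circ b)\|_2^2\le3r_0^4\|b\|_4^4.$$
The median of $\|\Gamma b\|_4$ is therefore at most $2r_0\|b\|_4$. As a function of the signs, $\|\Gamma b\|_4$ is convex and $\ell$-Lipschitz with $\ell=r_0\|b\|_\infty$. By Talagrand's inequality [23], such a function exceeds its median by $s$ with probability at most $2e^{-s^2/(16\ell^2)}$. Take $s=r_0\|b\|_4$. ∎

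**Proof of Lemma 3.3.** Let $\delta=\hat\beta(S)-\hat\beta(S')$ and $p=|S\setminus S'|$, so that $p>|S'\setminus S|$. We have $X_{-j}\delta=r(S')-r(S)$, and each residual is orthogonal to its own regressors. Hence
$$\phi\|\delta\|_2^2\le\frac1n\langle X_{-j}\delta,r(S')-r(S)\rangle\le\lambda\big(\|\delta_{S\setminus S'}\|_1+\|\delta_{S'\setminus S}\|_1\big)\le\lambda\sqrt{2p}\,\|\delta\|_2 .$$
The claim follows from $\|\delta\|_2\ge\sqrt p\,\min_{l\in S}|\hat\beta_l(S)|$. ∎

**Proof of Lemma 3.4.** Let $V=\operatorname{span}\{\Theta e_j:j\in J\}$ and $V'=\operatorname{span}\{Ae_j:j\in J\}$, with orthogonal projections $\Pi$ and $\Pi'$. Both spaces have dimension $|J|$, and $V'=A\Sigma V$. Therefore
$$\|(I-\Pi)\Pi'\|_F^2=|J|-\operatorname{tr}(\Pi\Pi')=\|(I-\Pi')\Pi\|_F^2=\|(I-\Pi')(I-A\Sigma)\Pi\|_F^2\le\|I-A\Sigma\|_F^2.$$
Every vector in $V$ is supported on $T$. Let $A_J$ be the matrix of columns of $A$ indexed by $J$, so that $A_J=\Pi'A_J$. Then
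$$\sum_{j\in J}\sum_{l\notin T}A_{lj}^2\le\|(I-\Pi)A_J\|_F^2\le\|A\|^2\,\|(I-\Pi)\Pi'\|_F^2.\qquad∎$$

## Appendix C Power analysis

### C.1 Power in Theorem 4.1

Either condition implies $\deg(j)\ge k$ by Lemma 3.1, and makes $n\|a_j\|_2^2/(k\omega^2)$ at least a large constant. Since $\|a_j\|_2\le r_0^2$, (A.1) shows that $m/\log d$ is then at least a large constant. By a chi-square tail bound, no node is discarded, with probability at least $1-1/d$.

We also work on the events of Lemma A.1. Since $w\le\bar u=v(k/D_j)^{1/4}$, we have
$$\hat u\le v(k/D_j)^{1/4}+C\omega .$$

Under (i), $\tau=0$ and so $\hat v\ge v-C\omega$. Thus
$$\hat v-c_0\hat u\ge v\{1-(1+\epsilon)^{-1/4}\}-C\omega\ge\epsilon v/8-C\omega.$$
This exceeds $C_*\omega$ by the signal condition, because $k\omega^2\le\sqrt k\,(d\log d)^{1/4}$.

Under (ii), Lemma 3.1 and the signal condition give
$$\|\theta^\circ\|_2\ge\|\theta\|_2/c_0-\tau\sqrt{\deg(j)}\ge3\|\theta\|_2/(4c_0).$$
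As $v/\omega$ is large, $\hat v\ge v/(2c_0)$. Hence $\hat v-c_0\hat u\ge v/(4c_0)-C\omega>C_*\omega$. ∎

### C.2 Power in Theorem 5.1

We use Theorem 1 of [20]. For universal constants $c,C$, with probability at least $1-Ce^{-cn}$, the raw data matrix satisfies
$$\frac{\|X\delta\|_2}{\sqrt n}\ge\frac14\|\Sigma^{1/2}\delta\|_2-9\max_l\Sigma_{ll}^{1/2}\sqrt{\frac{\log d}n}\,\|\delta\|_1\quad\text{for all }\delta.\tag{C.1}$$

Let $j\in\mathcal B$, $N=N(j)$ and $s=|N|$. Since $\sum_l\Theta_{jl}^2\le r_0^2$, we have $s\log d/n\le r_0^2/C_1^2$. In particular $s\le n/2$. With probability at least $1-C/d$, the following hold simultaneously for all such $j$:

- The raw column norms are of order $\sqrt n$, and $\|\hat R-R\|_{\max}\le C\lambda$, where $R$ is the population correlation matrix. This follows from Bernstein's inequality.
- We have $\delta^\top\hat R\delta\ge c\|\delta\|_2^2$ whenever $\|\delta\|_1\le5\sqrt s\,\|\delta\|_2$. This follows from (C.1).
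- The set $N$ is stationary, by Appendix A.2.
- We have $\min_{l\in N}|\hat\beta_l(N)|\ge(cC_1-C)\lambda$. Indeed, given $X_{-j}$, the raw least squares coefficients are Gaussian with means $-\Theta_{jl}/\Theta_{jj}$. Their variances are at most $C/n$ when the first two properties hold.

The exact value of $\phi(s+k)$ is then at least $c$. For large $C_1$, the exhaustive version selects $j$ through $S=N$.

For the polynomial-time version, we first bound (2.1). If $n\ge C_1s^2\log d$, the choice $Z=\hat R-R$ gives $\phi(s+k)\ge r_0^{-2}-Cs\lambda\ge c$. If $n\ge C_1d$, the choice $Z=0$ and the standard bound on the least singular value of a Gaussian matrix give the same conclusion, with probability at least $1-e^{-cn}$.

It remains to show that (2.2) finds $N$. Suppose that $|N\triangle S_t|\le s$, as holds for $t=0$. Put $\delta=\beta^t-\hat\beta(N)$. Optimality of $\beta^t$ and stationarity of $N$ give
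$$\tfrac12\delta^\top\hat R\delta\le2\lambda\|\delta_{N\triangle S_t}\|_1-\lambda\|\delta_{(N\cup S_t)^c}\|_1 .$$
Hence $\|\delta\|_1\le3\sqrt{2s}\,\|\delta\|_2$, and then $\|\delta\|_2^2\le C\lambda^2|N\triangle S_t|$.

Choose $C_2^2\ge2C$, and then choose $C_1$ so large that $\min_{l\in N}|\hat\beta_l(N)|\ge2C_2\lambda$. Every $l\in N\triangle S_{t+1}$ has $|\delta_l|\ge C_2\lambda$, so $|N\triangle S_{t+1}|\le|N\triangle S_t|/2$. The final iterate is therefore $N$. ∎

### C.3 Power in Theorem 5.3

Since $\sum_js_j(G)\le d$ and $\kappa\le r_0$, condition (5.1) implies $\log d=o(n)$. With probability tending to one, every column $\Theta e_l$ is feasible for its CLIME program, by Bernstein's inequality, and (C.1) holds in the first fold.

Put $s=\deg(l)+1$. The error $\delta$ of the $l$th program satisfies $\|\delta\|_1\le2\sqrt s\,\|\delta\|_2$ and $\delta^\top\hat\Sigma_1\delta\le2C_3\lambda\|\delta\|_1$. If $s\lambda^2\le c$, then (C.1) gives $\|\delta\|_2^2\le Cs\lambda^2$. Otherwise the same bound holds trivially after projection onto the ball. Neither projection increases the error, so
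$$\|A-\Theta\|_F^2\le C\eta,\qquad\eta=(d+|\mathcal E|)\log d/n.$$

A node whose neighborhoods in $\hat G$ and $G$ differ has an error of at least $\kappa/2$ in its row. There are at most $C\eta/\kappa^2$ such nodes, and each contributes at most one to $\sum_js_j(G)$. Consequently
$$\sum_j\{s_j(G)-s_j(\hat G)\}_+\le\frac{C\eta}{\kappa^2},\qquad |H\setminus\hat H|\le\frac{C\eta}{k\kappa^2}=o(h).$$

Finally, $M-I=A^{1/2}\Sigma(A-\Theta)A^{-1/2}$ gives $F^2\le C\eta$. By (A.3), $\hat F=O_P(\eta)=o_P(hk\kappa^2)$. The list is thus accepted with probability tending to one. ∎

## Appendix D Proofs of the lower bounds

### D.1 Proof of Theorem 4.2

The upper bound is Theorem 4.1(ii). For the lower bound, let $n=\lfloor c_1k\omega^2/\rho^2\rfloor$ for a small constant $c_1$. Smaller samples are less informative. In this proof, constants may depend on $K$, and $o(1)$ is uniform as $k\to\infty$.

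*The priors.* Take $m=\lceil k^{1/4}\rceil$ regulators $X_R\sim N(0,I_m)$ and $d_1=d-m$ targets $X_T=BX_R+\varepsilon$, with independent $\varepsilon\sim N(0,I)$. Then
$$\Theta=\begin{pmatrix}I+B^\top B&-B^\top\\-B&I\end{pmatrix}$$
has eigenvalues between $(1+\|B\|)^{-2}$ and $(1+\|B\|)^2$.

A column of type $i\in\{0,1\}$ has independent entries. Each equals $\pm\kappa_i$, with a uniform sign, with probability $p_i$, and is zero otherwise. Set
$$p_1=\frac{2Kk}{d_1},\qquad\kappa_1^2=\frac{\rho^2}{Kk},\qquad p_0=\frac k{4d_1}\mathbf 1\{x\le1\},\qquad\kappa_0^2=\frac{8\rho^2}k.$$
When $x\le1$, the second moments match: $p_0\kappa_0^2=p_1\kappa_1^2$. Under the null prior, the columns of $B$ are independent and of type 0. Under the alternative prior, one uniformly chosen column is instead of type 1.

With probability $1-o(1)$, every type 0 column has at most $k/2$ nonzero entries, and the type 1 column has between $Kk$ and $3Kk$. The diagonal entries of $B^\top B$ are then at most $4\rho^2$. The expected sum of its squared off-diagonal entries is at most $4m^2\rho^4/d_1=o(\rho^4)$. So with probability $1-o(1)$ we also have $\|B\|\le3\rho$, and hence $\Theta\in\mathcal U(r_0)$.

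On these events, targets have degree at most $m$, and type 0 regulators have degree at most $k/2+m<k$. The type 1 regulator is a $(K,\rho)$-hub.

*Reduction to independent coordinates.* By (A.1), $n/m\to\infty$, so $X_R^\top X_R\preceq2nI$ with probability $1-o(1)$. Given $X_R$, the least squares estimate of $B$ is sufficient. Its rows have independent errors with covariance $(X_R^\top X_R)^{-1}\succeq I/(2n)$. On this event, the data can therefore be simulated from $\sqrt{2n}\,B+W$, where $W$ has independent standard Gaussian entries.

*The divergence.* Let $f_i$ be the density of one entry of $\sqrt{2n}\,B+W$ in a column of type $i$, and let $\mu_i^2=2n\kappa_i^2$. Then $\mu_1^2\le\mu_0^2\le16c_1\omega^2$. The density $f_0$ is at least half the standard normal density. The Hermite expansion gives
$$\chi^2(f_1,f_0)\le2\sum_{s\ge1}\frac{(p_1\mu_1^{2s}-p_0\mu_0^{2s})^2}{(2s)!}.$$

If $x\le1$, the term $s=1$ vanishes and $\omega^8\le x$. Thus
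$$d_1\chi^2(f_1,f_0)\le C(k^2/d)\mu_0^8\le Cc_1^4\log d.$$
If $x>1$, then $p_0=0$ and $\omega^4e^{\omega^2}\le2x^{3/4}$. Thus
$$d_1\chi^2(f_1,f_0)\le C(k^2/d)\mu_1^4e^{\mu_1^2}\le Cc_1^2x^{-1/4}\log d .$$

For small $c_1$ and large $k$, the relevant bound is at most $\frac12\log m$. Indeed, $\log m\ge(\log d)/16$ if $k\ge d^{1/4}$, and $x\ge\sqrt d$ otherwise. The chi-square divergence between the two mixtures of $\sqrt{2n}\,B+W$ equals
$$\frac{\{1+\chi^2(f_1,f_0)\}^{d_1}-1}m\le m^{-1/2}.$$
Hence the two laws of the data are $o(1)$ apart in total variation.

When there is no hub, the FDR equals $\mathbb P(\hat S\ne\emptyset)$. A valid procedure thus makes a discovery with probability at most $q+o(1)$ under the null prior, and hence also under the alternative prior. For large $k$, this is less than $(1+q)/2$. ∎

### D.2 Proof of Theorem 5.2

Choose a set $S\not\ni j$ of size $p=k-1$. Represent $N(0,\Sigma)$ by
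$$X_j=Y,\qquad X_S=aY+MG,$$
where $G\sim N(0,I_p)$ is independent of $Y$ and $M$ is invertible. The remaining variables are a linear function of $(Y,X_S)$ plus independent nondegenerate noise.

Fix $\delta>0$ and draw $u$ uniformly from the unit sphere of $\mathbb R^p$. Replace $G$ by $G^\delta=(I-uu^\top)G+\delta Yu$, and set $X_j=Y+\delta\xi$ with independent $\xi\sim N(0,1)$. Then
$$u^\top M^{-1}X_S=(u^\top M^{-1}a+\delta)Y.$$
For almost every $u$, the variable $Y$ is a linear function of $X_S$, and the new Gaussian law is nondegenerate. Since $\xi$ enters only $X_j$, we have $N(j)\subseteq S$. The mixture $Q_\delta$ of the $n$-sample laws over $u$ is thus a mixture of null laws.

Given the column $Y$, the $n\times p$ matrix of observations of $G^\delta$ is invariant under right rotations. Its law is therefore determined by its Gram matrix. That matrix is distributed as $W+\delta^2YY^\top$, where $W$ is an $n\times n$ Wishart matrix with $p-1$ degrees of freedom. Under the original law $P$, the Gram matrix is Wishart with $p$ degrees of freedom.

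These two Wishart laws have densities and are mutually absolutely continuous, so $Q_0$ has a density. Translation is continuous in $L^1$. Applying this to the shifts $\delta^2YY^\top$ and $\delta\xi$ shows that $Q_\delta\to Q_0$ in total variation as $\delta\to0$.

The likelihood ratio $dP/dQ_0$ is proportional to $(\det W)^{1/2}$. Under $Q_0$, the determinant is a product of independent $\chi^2_\nu$ variables with $\nu=p-n,\dots,p-1$. The Gaussian Poincaré inequality gives $(\mathbb E\chi_\nu)^2\ge\nu-1$. Therefore
$$1+\chi^2(P,Q_0)\le\prod_{\nu=p-n}^{p-1}\frac\nu{\nu-1}=\frac{k-2}{k-2-n}.$$
The result follows from $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

### D.3 Proof of Theorem 5.4

*The prior.* Let $d_1\ge d/2$ be the number of isolated nodes, scaled to have unit variance. Among them, draw uniformly disjoint groups $G_j$, $j\in H$, each of size $p=k-1$.

Within each group, draw independent weights from the uniform law on $[1,2]$, give them independent uniform signs, and normalize them to a unit vector $u$. Put $\Lambda=\operatorname{diag}(\sqrt{1-u_l^2})$.

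Let $Y$ have the original Gaussian law, except that each group has covariance $\Lambda^{-1}(I-uu^\top)\Lambda^{-1}$. On the isolated nodes, the covariance of $Y$ is then $I+\Delta$. The matrix $\Delta$ has zero diagonal, vanishes outside the groups, and satisfies $|\Delta_{ll'}|\le4/(p-1)$.

For $j\in H$, set
$$X_{G_j}=Y_{G_j}+\delta Y_j\Lambda^{-1}u,\qquad X_j=Y_j+\delta\xi_j,$$
with independent standard Gaussian $\xi_j$. Set $X_l=Y_l$ at all other nodes.

Then $(\Lambda u)^\top X_{G_j}=\delta Y_j$. For $\delta>0$, the vector $X$ determines $(Y,\xi)$, whose covariance has rank $d$. So $X$ is nondegenerate. Moreover $X_j$ is a linear function of $X_{G_j}$ plus noise independent of all other coordinates, so $\deg(j)\le k-1$.

*Hermite expansion.* The moments of the mixture are continuous in $\delta$. It therefore suffices to prove the bound at $\delta=0$ with a constant strictly smaller than $\epsilon$.

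At $\delta=0$, the non-isolated columns keep their law and remain independent of the isolated ones. The square of the best constant in the theorem is thus
$$\sum_{0<|\alpha|\le L}\frac{(\mathbb E_Q\mathrm{He}_\alpha)^2}{\alpha!},\tag{D.1}$$
where $\mathrm{He}_\alpha$ ranges over products of Hermite polynomials in the $n\times d_1$ entries of the isolated columns.

By Wick's formula, only $|\alpha|=2e$ contributes. Given $\Delta$, the expectation is a sum over at most $L^e$ pairings. Each pair joins two distinct columns within one row and contributes the corresponding entry of $\Delta$. A pairing thus defines a loopless multigraph with $e$ edges on the $\nu$ columns used by $\alpha$.

Averaging over the signs kills the term unless all degrees are even. This forces $2\le \nu\le e$. The term also vanishes unless each connected component lies within one group. There are at most $\nu/2$ components, and $\nu\le L\le d_1/2$ when $C$ is large. So this event has probability at most $h^{\nu/2}(2p/d_1)^\nu$. It follows that
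$$|\mathbb E_Q\mathrm{He}_\alpha|\le L^e\Big(\frac4{p-1}\Big)^e\Big(\frac{2p\sqrt h}{d_1}\Big)^\nu .$$

A multi-index that admits a pairing is determined by its $\nu$ columns, together with a row and two of these columns for each pair. There are at most $d_1^\nu n^eL^{2e}$ such multi-indices. Hence (D.1) is at most
$$\sum_{e\ge2}\sum_{\nu=2}^eL^{4e}\Big(\frac{16n}{(p-1)^2}\Big)^{e-\nu}\Big(\frac{64\,nhp^2}{(p-1)^2d_1}\Big)^\nu\le\sum_{e\ge2}e\,\epsilon_0^e,\qquad \epsilon_0=\frac{512L^4n}{\min\{k^2,d/h\}}.$$
With $C=1536$, we have $\epsilon_0=\epsilon/3\le1/3$. The last sum is then at most $4\epsilon_0^2<\epsilon^2$. ∎
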